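# The Karhunen–Loève Basis Is Optimal for Nonlinear Approximation of Gaussian Vectors at All but Polylogarithmically Many Sparsity Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis gives the best linear approximation of a random vector. Mallat and Zeitouni conjectured that, for Gaussian data, its basis also remains the best orthonormal basis when each sample keeps its own $s$ largest coefficients. For general $s$, this has been known only up to multiplicative factors. We prove exact and strict optimality, for real data and squared error, under spectral assumptions that exclude abrupt drops. For every $n\times n$ covariance with condition number $\kappa$, the conjecture then holds for all but $O(\log^{13}(n\kappa))$ values of $s$. It also holds for all large $s$ for Gaussian processes with power-law eigenvalues, including Brownian motion.

## I. Introduction

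Many methods for compression, denoising and representation learning expand a signal in an orthonormal basis and discard the small coefficients. A basic question is which basis to use. Let $H_s$ keep the $s$ entries of largest magnitude in a vector and set the others to zero. For $\mathbf x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, the best basis solves

$$
\min_{W}\ \mathcal E_s(W):=\mathbb E\,\|W\mathbf x-H_s(W\mathbf x)\|_2^2\quad\text{s.t.}\quad W^TW=\mathrm{Id}. \tag{1}
$$

This is the population problem for orthogonal dictionary learning with $s$-sparse codes. Mallat and Zeitouni [1] conjectured that it is solved by any orthogonal $W^*$ that diagonalizes $\Sigma$, that is, by a Karhunen–Loève basis.

The case $s=1$ was proved in [1]. Litvak and Tikhomirov [2] proved $\mathcal E_s(W^*)\le C\,\mathcal E_s(W)$ with a universal constant $C$. Gao, Ji and Liu [3] used a fixed-threshold relaxation and majorization to show that $W^*$ maximizes the retained energy up to a factor $1+O(s^{-1/2})$. Neither bound identifies the minimizer of (1). One obstacle is that making the coordinates independent, with their variances unchanged, can increase the error [2], [4].

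Here we identify the minimizer exactly whenever polylogarithmically many eigenvalues on each side of the $s$th are comparable and the later ones do not decay too fast. This settles the conjecture for power-law spectra at all large sparsity levels. For an arbitrary nonsingular covariance, it settles all levels outside an explicit set of size polylogarithmic in $n\kappa$. We do not prove the conjecture on that exceptional set.

The proof compares two effects of leaving the eigenbasis. Averaging the eigenvalues loses retained energy, while dependence between the coordinates may gain some. We show that the possible gain is a small fraction of the loss, however small that loss is.

## II. Optimality Analysis

Our main result is that, under three spectral assumptions, the solutions of (1) are exactly the Karhunen–Loève bases.

### A. Notation

The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_n>0$. We write $\wedge$ and $\vee$ for minimum and maximum. The retained energy is

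$$
F(\mathbf y)=\|H_s(\mathbf y)\|_2^2=\int_0^\infty \min\big(s,\#\{i:y_i^2>t\}\big)\,dt ,
$$

so $\mathcal E_s(W)=\operatorname{tr}\Sigma-\mathbb EF(W\mathbf x)$.

For $q\in[0,1]^n$, let $N_q$ be a sum of independent Bernoulli variables with means $q_i$. The sums $N_q^{-i}$ and $N_q^{-ij}$ omit the indicated terms. The function $G(q)=\mathbb E\min(s,N_q)$ is symmetric and multilinear, with

$$
\partial_iG=\mathbb P(N_q^{-i}\le s-1),\qquad \partial_i\partial_jG=-\mathbb P(N_q^{-ij}=s-1)\quad(i\ne j).
$$

Hence $(q_i-q_j)(\partial_iG-\partial_jG)\ge0$, so $G$ is Schur-convex. This comparison goes back to Hoeffding [5].

Let $g$ be standard normal and $Q(z)=\mathbb P(g^2>z)$. Then $Q(z)\le e^{-z/2}$. The behavior of $Q$ at $0$ and $\infty$ gives

$$
-zQ'(z)\ge c\,Q(z)(1-Q(z)),\qquad -\log(1-Q(z))\le C/z. \tag{2}
$$

With $z=t/u$, differentiation gives

$$
u\,\partial_uQ(t/u)=\sqrt{\tfrac z{2\pi}}\,e^{-z/2},\qquad u^2|\partial_u^2Q(t/u)|\le C\sqrt z\,(1+z)e^{-z/2}, \tag{3}
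$$

$$
\partial_u^2\int_\theta^\infty Q(t/u)\,dt=(2\pi)^{-1/2}\,\theta^{3/2}u^{-5/2}e^{-\theta/(2u)}. \tag{4}
$$

Since $u^{-1}e^{-t/(2u)}$ increases for $u\le t/2$, any positive numbers $u_i$ satisfy

$$
\sum_{u_i\le\mu}Q(t/u_i)\le \frac{\sum_i u_i}{\mu}\,e^{-t/(2\mu)}\qquad(t\ge2\mu). \tag{5}
$$

### B. Assumptions

Fix $K\ge1$, and let $C_0=C_0(K)$ be sufficiently large. We assume that some integer $m$ with $1\le m<s\le n-m$ satisfies the following.

- $(A_1)$ **Local flatness:** $\lambda_{s-m}\le K\lambda_{s+m}$.
- $(A_2)$ **Width:** $m\ge C_0\log^{12}(\operatorname{tr}\Sigma/\lambda_s)$.
- $(A_3)$ **Tail:** $C_0\log(\operatorname{tr}\Sigma/\lambda_{s+j})\le j$ for all $m\le j\le n-s$.

The first two assumptions make many coefficients compete for the last retained position, so the selection threshold concentrates. The third rules out fast exponential decay beyond that position. The assumptions allow arbitrarily large dimension and condition number, and they place no restriction on the competing basis.

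### C. Main Results and Proofs

Theorem II.1 is the main result. Theorems II.2 and II.3 apply it to arbitrary covariances and to Gaussian processes.

**Theorem II.1.** *Under $(A_1)$–$(A_3)$, every orthogonal $W$ satisfies $\mathcal E_s(W)\ge\mathcal E_s(W^*)$. Equality holds if and only if $W\Sigma W^T$ is diagonal.*

We prove the theorem in five steps. The positive constants $c,C$ depend only on $K$, and exponents written $O(1)$ are bounded by absolute constants. We first fix an absolute constant $b$ much larger than those exponents, and then take $C_0$ large. The notation $o(1)$ refers to $C_0\to\infty$, uniformly in $\Sigma,n,s,W$. By $(A_2)$, $s\to\infty$ in this limit.

#### Step 1: The threshold in the eigenbasis

We may take $\Sigma$ diagonal. Put $q_k^\lambda(t)=Q(t/\lambda_k)$ and $\Lambda(t)=\sum_kq^\lambda_k(t)$, and rescale $\Sigma$ so that $\Lambda(1)=s$. Let $\tau$ be the $s$th largest of the $x_k^2$. Define

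$$
P(t)=\mathbb P(\tau\le t),\qquad \omega(\mu)=\mathbb Ee^{-\tau/(2\mu)}=\frac1{2\mu}\int_0^\infty P(t)e^{-t/(2\mu)}dt,\qquad J(\mu)=1+\log\frac1{\omega(\mu)}.
$$

The function $\omega$ is increasing. We also set

$$
R=\operatorname{tr}\Sigma,\qquad V=\operatorname{Var}N_{q^\lambda(1)},\qquad L=256\,b\log R,\qquad \varepsilon=C_1\sqrt{L/V},
$$

$$
I=[1-\varepsilon,1+\varepsilon],\qquad \rho(\mu)=\frac R{\mu\wedge1},\qquad T(\mu)=16\,b\,\mu\log\rho(\mu),\qquad \underline\lambda=\lambda_n\wedge\frac1L,
$$

where $C_1$ is a large absolute constant.

**Lemma 1.**

1. *We have $s\le R$ and $\varepsilon L^{11/2}=o(1)$.*
2. *Let $N$ be a sum of independent Bernoulli variables whose mean and variance are within $2$ of those of $N_{q^\lambda(t)}$. Then $\mathbb P(N\le s-1)\le e^{-20L}$ if $t=1-\varepsilon$, and $\mathbb P(N\ge s)\le e^{-20L}$ if $t=1+\varepsilon$.*
3. *For all $\mu>0$, we have $P(\mu)\ge e^{-C\rho(\mu)}$ and $J(\mu)\le C\rho(\mu)$. For $\mu\ge1/(8L)$ and $t\in I$, we have $c\le\omega(\mu)e^{t/(2\mu)}\le C$.*
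4. *For $\underline\lambda\le\mu\le2/L$, we have $T(\mu)\le1/4$ and*

$$
P(T(\mu))\le\rho(\mu)^{-3b}\omega(\mu),\qquad \omega(\mu)\le2\rho(\mu)^{-4b}\omega(2\mu). \tag{6}
$$

*Proof.* *Part 1.* Markov's inequality gives $s=\Lambda(1)\le R$. Write $q_k=q_k^\lambda(1)$ and

$$
M=\sum_{k\le s}(1-q_k)=\sum_{k>s}q_k .
$$

If $\lambda_s\le1$, then $(A_1)$ bounds the first sum below by $cm$, and $1-q_k\ge1-Q(1)$ for $k>s$. If $\lambda_s>1$, then $(A_1)$ bounds the second sum below by $cm$, and $q_k\ge Q(1)$ for $k\le s$. In both cases, $M\ge cm$ and $V\ge cM$.

Moreover, $1\le M\le s\lambda_s^{-1/2}$ and $s\le R/\lambda_s$, so $R\le(R/\lambda_s)^3$. Thus $(A_2)$ gives $V\ge cC_0\log^{12}R$, and $\varepsilon L^{11/2}=C_1L^6/\sqrt V=o(1)$.

*Part 2.* For $\lambda_k\ge1/(8L)$, the product $q_k^\lambda(1-q_k^\lambda)$ changes by a bounded factor on $I$, because $\varepsilon L\le1$. By (5), the other terms sum to at most $1$. The variance is therefore comparable to $V$ throughout $I$. By (2), $|\Lambda(1\pm\varepsilon)-s|$ is at least an absolute constant times $\varepsilon V$. Bernstein's inequality proves the claim for large $C_1$.

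*Part 3.* By (2), $P(\mu)\ge\prod_k(1-q_k^\lambda(\mu))\ge e^{-CR/\mu}$. Also $\omega(\mu)\ge e^{-1/2}P(\mu)$. The last assertion follows from $\mathbb P(\tau\notin I)\le2e^{-20L}$.

*Part 4.* We first show that

$$
\Lambda(t)-s\ge cC_0\log(R/t)\qquad(\underline\lambda\le t\le1/2). \tag{7}
$$

On $[1/2,1]$, each $q_k^\lambda(1-q_k^\lambda)$ is at least $2^{-1/2}$ times its value at $1$. Hence (2) gives $\Lambda(t)-s\ge cV$ for $t\le1/2$. This proves (7) for $t\ge1/L$.

For $\lambda_n\le t\le 1/2$, let $j=\#\{k>s:\lambda_k>t\}$. At most $M/Q(1)\le CV$ of these eigenvalues are at least $1$. Each of the others contributes at least $c$ to $\Lambda(t)-\Lambda(1)$. Therefore $j'=(j+1)\vee m$ is at most $C(\Lambda(t)-s)$. Since $j'\le n-s$ and $\lambda_{s+j'}\le t$, assumption $(A_3)$ gives (7).

The derivative of $\log P(t)$ with respect to the log-odds of $\{x_k^2\le t\}$ is

$$
\mathbb P(x_k^2\le t\mid\tau\le t)-\mathbb P(x_k^2\le t)\ge0 .
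$$

These derivatives sum to at least $\Lambda(t)-s+1$. By (2), each log-odds has derivative at least $c$ in $\log t$. Thus $d\log P/d\log t\ge c(\Lambda(t)-s)$.

Write $T=T(\mu)$ and $\rho=\rho(\mu)$. The choice of $L$ gives $T\le1/4$, and $R/(2T)\ge\sqrt\rho$. Integrating from $T$ to $2T$ and using (7) gives $P(T)\le\rho^{-cC_0}P(2T)$. Since $\omega(\mu)\ge\rho^{-16b}P(2T)$, the first inequality in (6) follows. The second follows from

$$
\omega(\mu)\le P(T)+e^{-T/(4\mu)}\omega(2\mu). \qquad\blacksquare
$$

#### Step 2: Measuring the departure from the eigenbasis

If $W\Sigma W^T$ is diagonal, the two errors are equal. Assume from now on that it is not. Order its diagonal as $d_1\ge\dots\ge d_n$. Let $\zeta_i$ take the value $\lambda_k$ with probability $W_{ik}^2$, so that $\mathbb E\zeta_i=d_i$. Define

$$
B_i(u)=\mathbb E(\zeta_i-u)_+-(d_i-u)_+\ge0,\qquad B=\sum_iB_i\le R .
$$

These functions vanish outside $[\lambda_n,\lambda_1]$. Taylor's formula gives $\mathbb E\phi(\zeta_i)-\phi(d_i)=\int\phi''B_i$ for smooth $\phi$. Choose $\psi$ with $\psi''(u)=\omega(u)/(u(1+u)^{3/2})$, and put

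$$
S=\sum_k\psi(\lambda_k)-\sum_i\psi(d_i)=\int\psi''B>0 .
$$

By (6), $S\le CR\log L$, so $\gamma=S/R^2<1$. Let $\mathbf y$ be centered Gaussian with covariance

$$
\Sigma'=(1-\gamma)W\Sigma W^T+\gamma\operatorname{diag}(d).
$$

Since $F$ is convex and homogeneous of degree two, Jensen's inequality gives $\mathbb EF(\mathbf y)\ge(1-\gamma)\mathbb EF(W\mathbf x)$. Hence $\mathbb EF(W\mathbf x)\le\mathbb EF(\mathbf y)+S/R$. It suffices to prove

$$
\mathbb EF(\mathbf y)\le\mathbb EF(\mathbf x)-cS. \tag{8}
$$

Let $\sigma_i^2=\operatorname{Var}(y_i\mid y_1,\dots,y_{i-1})$ and $f(u)=\log(1+u^{-1/2})$. Set

$$
\nu_i=1-\sigma_i^2/d_i,\qquad \Delta_i=f(\sigma_i^2)-f(d_i).
$$

Since $-uf'(u)=1/(2+2\sqrt u)$, the function $f$ is convex in $\log u$, and $\nu_i\le\log(d_i/\sigma_i^2)\le4\sqrt R\,\Delta_i$.

**Lemma 2.** *Let $0<\mu\le1$, and evaluate $\rho,\omega,J$ at $\mu$. Then*

$$
\sum_{d_i\ge\mu}\Delta_i\le CJ^2(J+\log\rho)\frac S{\mu\omega}, \tag{9}
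$$

$$
\sum_{d_i\ge\mu}\operatorname{Var}\zeta_i+\sum_{d_i<\mu}\operatorname{Var}\mathbb E[\,y_i\mid y_j:d_j\ge\mu\,]\le\rho^{O(1)}\frac S\omega. \tag{10}
$$

*Proof.* Let $A$ be the principal submatrix of $\Sigma'$ on $\{i:d_i\ge\mu\}$, with eigenvalues $\alpha_k$ and orthonormal eigenvectors $w_k$. For a function $\phi$, write

$$
\mathcal B_\phi(\alpha,d)=\int_{\alpha\wedge d}^{\alpha\vee d}|u-\alpha|\,\phi''(u)\,du .
$$

Then

$$
\sum_k\phi(\alpha_k)-\sum_{d_i\ge\mu}\phi(d_i)=\sum_{k,i}w_{ki}^2\,\mathcal B_\phi(\alpha_k,d_i).
$$

For $\phi=\psi$, this is at most $S$, because $\operatorname{tr}\psi(\cdot)$ is convex and does not increase when off-diagonal blocks are deleted.

For $\phi=f$, it is at least $\sum_{d_i\ge\mu}\Delta_i$. Indeed, Weyl's theorem [6] states that the logarithms of the moduli of the eigenvalues of an invertible matrix are majorized by the logarithms of its singular values. We apply it to the Cholesky factor of $A$, whose diagonal entries are the $\sigma_i$.

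Put $\mu_-=\mu/(1+1/J)$. Jensen's inequality gives $\omega(\mu_-)\ge\omega^{1+1/J}\ge\omega/e$. Since $f''(u)\le u^{-2}(1+\sqrt u)^{-1}$, we obtain $f''\le C\psi''/(\mu\omega)$ on $[\mu_-,\infty)$. This proves (9) if every $\alpha_k\ge\mu_-$.

For $\alpha_k<\mu_-$ and $d_i\ge\mu$, integration over $[\mu_-,\mu]$ gives $\mathcal B_\psi(\alpha_k,d_i)\ge c\mu\omega/J^2$. The existence of such an eigenvalue therefore implies

$$
S\ge c\mu\omega/J^2. \tag{11}
$$

As $\alpha_k\ge\gamma\mu$, the part of $\mathcal B_f(\alpha_k,d_i)$ below $\mu_-$ is at most $\log(1/\gamma)$. By (11), this is at most $C(J+\log\rho)$. Comparing it with the lower bound on $\mathcal B_\psi(\alpha_k,d_i)$ proves (9).

On $[\mu_-,R]$ we have $\psi''\ge c\omega R^{-5/2}$. For $d\ge\mu$ we also have $d-\mu_-\ge d/(2J)$. Thus

$$
\mathcal B_\psi(\alpha,d)\ge c\,\omega R^{-5/2}J^{-2}(\alpha-d)^2\qquad(0<\alpha\le R,\ \mu\le d\le R).
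$$

Since $S=\sum_i\mathbb E\mathcal B_\psi(\zeta_i,d_i)$, this bounds the first sum in (10).

Finally, $\operatorname{Var}\zeta_j=\sum_{i\ne j}(W\Sigma W^T)_{ji}^2$. If every $\alpha_k\ge\mu_-$, the Gaussian regression formula bounds the second sum in (10) by $2/\mu$ times the first. Otherwise, bound it by $R$ and use (11). $\blacksquare$

Taking $\mu=d_i\wedge1$ in (9) gives

$$
\omega(d_i)\Delta_i\le\rho(d_i)^{O(1)}S. \tag{12}
$$

#### Step 3: Extracting independent exceedances

Fix a level $t>0$. Put $N_y(t)=\#\{i:y_i^2>t\}$ and

$$
q_i^\sigma=Q(t/\sigma_i^2),\qquad q_i^d=Q(t/d_i),\qquad \bar q_i=\mathbb EQ(t/\zeta_i),\qquad \delta_i=q_i^d-q_i^\sigma .
$$

The matrix $(W_{ik}^2)$ is doubly stochastic. Hence $\sum_i\bar q_i=\Lambda(t)$ and $G(\bar q)\le G(q^\lambda)$.

We use successive conditioning with Anderson's inequality [7], a standard device in Gaussian small-ball estimates [8]. Let $p_\sigma(a)=\mathbb P((a+\sigma g)^2>t)$. Then

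$$
0\le p_\sigma(a)-p_\sigma(0)\le1\wedge\frac{a^2}{2\sigma^2}.
$$

The lower bound is Anderson's inequality in dimension one. The upper bound follows from

$$
1-p_\sigma(a)=e^{-a^2/(2\sigma^2)}\,\mathbb E[\cosh(ag/\sigma);\ \sigma^2g^2\le t].
$$

Let $a_i=\mathbb E[y_i\mid y_1,\dots,y_{i-1}]$ and $e_i=p_{\sigma_i}(a_i)-q_i^\sigma$. Thus $e_i\ge0$ and $\mathbb Ee_i=\delta_i$. Using independent uniform variables $\upsilon_i$ on $[0,1]$, define

$$
\xi_i=\mathbf 1\{y_i^2>t,\ \upsilon_i\le q_i^\sigma/p_{\sigma_i}(a_i)\},\qquad U_i=\Big\{\sum_{j\ne i}\xi_j\le s-1\Big\}.
$$

Let $\mathcal F_i$ be generated by $(y_j,\upsilon_j)_{j\le i}$. Given $\mathcal F_{i-1}$, the mean of $\xi_i$ is the constant $q_i^\sigma$. Hence $\xi_i,\dots,\xi_n$ are independent of one another and of $\mathcal F_{i-1}$.

Considering separately whether $\sum_j\xi_j\ge s$, we see that

$$
\min(s,N_y)\le\min\Big(s,\sum_j\xi_j\Big)+\sum_i\big(\mathbf 1\{y_i^2>t\}-\xi_i\big)\mathbf 1_{U_i}.
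$$

In the $i$th summand, average first over the later $\xi_j$ and then condition on $\mathcal F_{i-1}$. This gives

$$
\mathbb E\min(s,N_y)\le G(q^\sigma)+\sum_i\mathbb E[e_i\mathbf 1_{U_i}]. \tag{13}
$$

If $a$ is centered Gaussian and $\mathbb P(U)\le p\le1$, integration of the Gaussian tail gives

$$
\mathbb E[a^2\mathbf 1_U]\le C\operatorname{Var}(a)\,p\log\frac ep,\qquad \mathbb E[e_i\mathbf 1_U]\le C\nu_i\,p\log\frac ep. \tag{14}
$$

The second inequality follows from the first when $\nu_i\le1/2$, and from $e_i\le1$ otherwise.

Define the total discrepancy

$$
D(t)=\int|\partial_u^2Q(t/u)|\,B(u)\,du+\sum_i\delta_i(t)\ \ge\ \|\bar q-q^d\|_1+\|q^d-q^\sigma\|_1 .
$$

Write $D=D_\mu^++D_\mu^-$, where $D_\mu^+$ consists of the terms with $u\ge\mu$ or $d_i\ge\mu$. From (3), (5) and the formula for $f'$,

$$
\delta_i(t)\le C\Big(1+t+\frac t{d_i}\Big)^{1/2}e^{-t/(2d_i)}\Delta_i,\qquad D_\mu^-(t)\le C\rho(\mu)e^{-3t/(8\mu)}, \tag{15}
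$$

where the second bound holds for $\mu\le1$ and $t\ge4\mu$.

We next bound $D^+_{1/(8L)}$ on $I$. By (3) and Lemma 1, its integral term is at most $CL^{5/2}S$. Its sum is at most

$$
C\sqrt L\sum_{d_i\ge1/(8L)}\omega(d_i\wedge1)\Delta_i .
$$

Group these indices by the dyadic size of $\omega(d_i\wedge1)$. There are at most $CL$ groups, and (9) bounds the sum over each by $CL^4S$. Therefore

$$
\int_ID^+_{1/(8L)}(t)\,dt\le C\varepsilon L^{11/2}S=o(S). \tag{16}
$$

#### Step 4: Proof of (8) when $S\ge\omega(1/L)\rho(1/L)^{-b}$

In this case $S\ge e^{-L}$. By (15), $D^-_{1/(8L)}\le e^{-2L}$ on $I$, so $\int_ID=o(S)$. We treat three ranges of $t$, using Lemma 1 outside $I$ and (13) inside it.

- For $t<1-\varepsilon$, we have $\mathbb E\min(s,N_y)\le s\le G(q^\lambda)+se^{-20L}$.
- For $t\in I$, we have $\mathbb E\min(s,N_y)\le G(q^d)+\sum_i\delta_i\le G(q^\lambda)+D(t)$.
- For $t>1+\varepsilon$, we have $\Lambda-G(q^\lambda)\le\sum_kq_k^\lambda\,\mathbb P(N_{q^\lambda}^{-k}\ge s)\le\Lambda e^{-20L}$. Hence
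$$
\mathbb E\min(s,N_y)\le\sum_iq_i^d\le G(q^\lambda)-\sum_i(\bar q_i-q_i^d)+\Lambda e^{-20L}.
$$

Since $\int_0^\infty\Lambda=R$, integration gives

$$
\mathbb EF(\mathbf y)\le\mathbb EF(\mathbf x)-\int_1^\infty\sum_i(\bar q_i-q_i^d)\,dt+o(S).
$$

By (4) and Lemma 1, the subtracted integral is at least $c\int_{u\ge1/(8L)}\psi''B$. By (6), smaller values of $u$ contribute at most $\omega(1/(4L))\le Ce^{-2L}=o(S)$ to $S$. This proves (8).

#### Step 5: Proof of (8) when $S<\omega(1/L)\rho(1/L)^{-b}$

Now $S$ may be arbitrarily small, for instance when $W$ mixes only directions of very low variance. Every error term must therefore be bounded relative to $S$.

The function $\omega\rho^{-b}$ increases continuously from zero. Let $\mu_*<1/L$ be the point where it equals $S$, and set

$$
\mu_0=\mu_*\vee\underline\lambda,\qquad \rho_0=\rho(\mu_0),\qquad t_0=T(\mu_0),\qquad \bar P(t)=P(t\vee t_0).
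$$

Put $t_*=t_0$ if $\mu_0>\lambda_n$, and $t_*=0$ otherwise. We will use two facts repeatedly:

$$
S\le\rho(\mu)^{-b}\omega(\mu)\ \text{ for }\mu\ge\mu_0,\qquad \omega(\mu_0)=\rho_0^bS\ \text{ if }\mu_0>\lambda_n. \tag{17}
$$

Write $D^\pm=D^\pm_{\mu_0}$. If $\mu_0\le\lambda_n$, then $D^-=0$.

*Comparison of probabilities.* By (3), (9), (14), (15) and (17),

$$
\sup_tD^+(t)\le\rho_0^{O(1)}\frac S{\omega(\mu_0)}\le\rho_0^{O(1)-b},\qquad \sup_{t\ge t_0}D^-(t)\le\rho_0^{O(1)-6b}. \tag{18}
$$

For $t\ge t_0$, we also have

$$
\sum_i\mathbb E|Q(t/\zeta_i)-q_i^d|\le\rho_0^{O(1)-b/2}.
$$

For the at most $\rho_0$ indices with $d_i\ge\mu_0$, this follows from $|Q(t/\zeta_i)-q_i^d|\le C|\zeta_i-d_i|/d_i$, Cauchy–Schwarz and (10). For the others, bound the summand by $2q_i^d+|\bar q_i-q_i^d|$ and use (5) and (18).

By Birkhoff's theorem, $(W_{ik}^2)$ is an average of permutation matrices. Consequently every $q$ on the segment from $q^\sigma$ to $\bar q$ is within $\ell_1$-distance $\rho_0^{O(1)-b/2}$ of a permutation of $q^\lambda$. In particular, part 2 of Lemma 1 applies to $N_q^{-i}$.

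Each $1-q_k^\lambda(t)$ is at least $1-Q(t/R)\ge2/\rho(t)$. Also, $\mathbb P(N_q\le s-1)$ is affine in each $1-q_i$, with nonnegative coefficients. Changing the coordinates one at a time therefore gives, for $t\ge t_0$ and $q$ on the segment,

$$
\tfrac12P(t)\le\mathbb P(N_q^{-i}\le s-1)\le\mathbb P(N_q^{-ij}\le s-1)\le2\rho(t)^2P(t). \tag{19}
$$

Here we used that deleting coordinate $i$ multiplies such a probability by at most $1/(1-q_i)$. By monotonicity in $t$, we get $|\partial_i\partial_jG|\le2\rho_0^2\bar P(t)$ on the segment for all $t>0$.

*Expansion.* Let $P_i(t)=\partial_iG(\bar q(t))$. This is the distribution function of $\tau_i$, the $s$th largest of the variables $\zeta_jg_j^2$, $j\ne i$, where all $\zeta_j$ and all standard normals $g_j$ are independent. Since $\mathbb P(U_i)=\partial_iG(q^\sigma)$, expanding (13) about $\bar q$ gives

$$
\mathbb E\min(s,N_y)\le G(q^\lambda)-\sum_iP_i(\bar q_i-q_i^d)+3\rho_0^2\bar PD^2+\sum_i\operatorname{Cov}(e_i,\mathbf 1_{U_i}). \tag{20}
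$$

We use (20) for $t\ge t_*$. For $t<t_*$, the bound $\min(s,N_y)\le s$ gives the same inequality with the last two terms replaced by $(s+2\rho_0^2\Lambda(t))P(t_0)$. By (6) and (17), this replacement integrates to at most $\rho_0^{O(1)-2b}S=o(S)$.

It remains to show that the subtracted term integrates to at least $cS$, and that the last two terms contribute at most $o(S)$ over $t\ge t_*$.

*The subtracted term.* By (4), it integrates to $\sum_i\int\psi_i''B_i$, where

$$
\psi_i''(u)=(2\pi)^{-1/2}u^{-5/2}\,\mathbb E\big[\tau_i^{3/2}e^{-\tau_i/(2u)}\big].
$$

Call $u\in[\lambda_n,\lambda_1]$ *significant* if $\omega(u)\ge\rho_0^{-2b}\omega(\mu_0)$. Other values exist only if $\mu_0>\lambda_n$. Using (6) below $\mu_0/2$, their contribution to $S$ is at most $CR\rho_0^{-2b}\omega(\mu_0)=o(S)$.

For significant $u$, (19) and (6) give

$$
\mathbb Ee^{-\tau_i/(2u)}\ge\tfrac12\big(\omega(u)-P(t_0)\big)\ge\tfrac14\omega(u).
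$$

We also have $P_i(u\wedge\frac12)=o(\omega(u))$. If $u>1/L$, this follows from Lemma 1. Otherwise, take $\mu=u\vee\mu_0$ and use

$$
P_i(u)\le P_i(T(\mu))\le2\rho(\mu)^{2-3b}\omega(\mu)\le2\rho(\mu)^{2-b}\omega(u).
$$

Thus $\psi_i''(u)\ge c\,u^{-5/2}(u\wedge\frac12)^{3/2}\omega(u)\ge c\,\psi''(u)$ for all significant $u$. The subtracted term therefore integrates to at least $cS$.

*The quadratic term.* For $u\ge\mu_0$, split the following integral at $t=8uJ(u)$ and use $P(t_0)\le\omega(u)$:

$$
\int_0^\infty\bar P(t)\Big(1+\frac tu\Big)^{3/2}e^{-t/(2u)}dt\le CuJ(u)^{3/2}\omega(u).
$$

Together with (3), (12) and (15), this gives $\int\bar PD^+\le\rho_0^{O(1)}S$. By (18),

$$
\int_0^\infty\bar P(D^+)^2\le\rho_0^{O(1)-b}S .
$$

If $D^-\ne0$, then $t_*=t_0$. For $t\ge t_0$, (15) gives $(D^-)^2\le\rho_0^{O(1)-4b}e^{-t/(2\mu_0)}$. Hence

$$
\int_{t_*}^\infty\bar P(D^-)^2\le\rho_0^{O(1)-4b}\omega(\mu_0)=\rho_0^{O(1)-3b}S .
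$$

The quadratic term thus contributes $o(S)$.

*Covariances with $d_i\ge1/L$.* On $I$, each covariance is at most $\delta_i$, so (16) applies. Below $I$, it is at most $C\nu_ie^{-10L}$, by (14) and Lemma 1. Above $I$, it is at most $\delta_i\,\mathbb P(U_i^c)\le\delta_ie^{-20L}$, and $\int_0^\infty\delta_i=d_i\nu_i$. By (9), $R\sum_{d_i\ge1/L}\nu_i\le e^LS$. These coordinates therefore contribute at most $o(S)$.

*Covariances with $d_i<1/L$.* Put $\mu=d_i\vee\mu_0$ and $\rho=\rho(\mu)$. The range $t_*\le t<T(\mu)$ is empty unless $\mu=d_i$. In that range, (19) and (6) give $\mathbb P(U_i)\le2\rho^{2-3b}\omega(d_i)$. By (14) and (12), the range contributes at most $\rho^{O(1)-3b}S$.

Now let $t\ge T(\mu)$. Call an index $j<i$ *near* if $d_j<4\mu$, and *far* otherwise. The far indices form an initial segment $1,\dots,r$. Let $U_i'\supseteq U_i$ be the event obtained by omitting the near indices from the sum defining $U_i$. By (5), the probability that some near $\xi_j$ equals one is at most $\rho e^{-t/(8\mu)}\le1/2$. Independence and (19) give

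$$
\mathbb P(U_i')\le4\rho^2P(t),\qquad \mathbb P(U_i')-\mathbb P(U_i)\le4\rho^3e^{-t/(8\mu)}P(t). \tag{21}
$$

Let $a_i'=\mathbb E[y_i\mid\mathcal F_r]$, $v_i=\operatorname{Var}a_i'$ and $\hat\sigma^2=d_i-v_i$. Put $e_i'=p_{\hat\sigma}(a_i')-p_{\hat\sigma}(0)$. Then $\mathbb E[e_i\mid\mathcal F_r]\le\delta_i+e_i'$. The event $U_i'$ depends only on $\mathcal F_r$ and on $(\xi_j)_{j>i}$, and the latter variables are independent of $\mathcal F_i$. Therefore

$$
\operatorname{Cov}(e_i,\mathbf 1_{U_i})\le\delta_i\big(\mathbb P(U_i')-\mathbb P(U_i)\big)+\mathbb E[e_i'\mathbf 1_{U_i'}]. \tag{22}
$$

Consider the first term of (22). If $d_i\ge\mu_0$, then (15), (21) and (12) bound its integral by

$$
\rho^{O(1)-b}\omega(d_i)\Delta_i\le\rho^{O(1)-b}S .
$$

If $d_i<\mu_0$, use $\delta_i\le e^{-t/(2d_i)}$ to obtain the bound $\rho_0^{O(1)-2b}d_i\,\omega(\mu_0)$. By (17), these latter bounds sum to at most $\rho_0^{O(1)-b}S$.

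For the second term, apply (10) at $4\mu$ and (6) at $2\mu$:

$$
\sum_{j:\,d_j\vee\mu_0=\mu}v_j\le\rho^{O(1)-3b}\frac S{\omega(2\mu)}. \tag{23}
$$

In particular, $v_i\le\mu/\rho^2$ by (17). With $z_\pm=(\sqrt t\pm a)/\hat\sigma$, we have

$$
p_{\hat\sigma}''(a)=\frac1{\sqrt{2\pi}}\sum_\pm\frac{z_\pm^3e^{-z_\pm^2/2}}{(\sqrt t\pm a)^2}.
$$

Since $\hat\sigma^2\le\mu\le t$, this is at most $C\mu^{-1}e^{-t/(4\mu)}$ for $|a|\le\sqrt t/4$. Also $p_{\hat\sigma}'(0)=0$ and $\mathbb P(|a_i'|>\sqrt t/4)\le e^{-t/(32v_i)}$. Using (14), (21) and $P(t)\ge e^{-C\rho}$, we get

$$
\mathbb E[e_i'\mathbf 1_{U_i'}]\le\rho^{O(1)}v_iP(t)e^{-t/(4\mu)}+e^{-t/(32v_i)},
$$

where the last term is zero if $v_i=0$. The integral over $t\ge T(\mu)$ is at most $\rho^{O(1)}v_i\,\omega(2\mu)$, because $e^{-\rho^2/32}\le\omega(2\mu)$. By (23), this is at most $\rho^{O(1)-3b}S$ for each $i$ with $d_i\ge\mu_0$. The same bound holds for all indices with $d_i<\mu_0$ together.

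The total contribution of the coordinates with $d_i<1/L$ is therefore at most

$$
S\Big(\rho_0^{O(1)-b}+\sum_{d_i<1/L}\rho(d_i)^{O(1)-b}\Big)\le R^{O(1)-b}S=o(S),
$$

where we used $\sum_id_i=R$. This proves (8) and completes the proof of Theorem II.1. $\blacksquare$

The next result makes no assumption on the shape of the spectrum.

**Theorem II.2.** *Let $n\ge2$, let $\Sigma$ be positive definite, and put $\kappa=\lambda_1/\lambda_n$. For all but at most*

$$
C\log^{12}(n\kappa)\,\log(2\kappa)
$$

*values of $s\in\{1,\dots,n\}$, the solutions of (1) are exactly the Karhunen–Loève bases. The constant $C$ is absolute.*

*Proof.* Take $K=2$ and $m=\lceil C_0\log^{12}(2n\kappa)\rceil$. Since $\operatorname{tr}\Sigma/\lambda_j\le n\kappa$ for all $j$, assumptions $(A_2)$ and $(A_3)$ hold whenever $m<s\le n-m$. Telescoping gives

$$
\sum_{m<s\le n-m}\log_2\frac{\lambda_{s-m}}{\lambda_{s+m}}\le2m\log_2\kappa .
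$$

So $(A_1)$ fails for at most $2m\log_2\kappa$ of these levels. At most $2m$ levels lie outside the range. $\blacksquare$

Because Theorem II.1 is uniform in $n$, it also passes to infinite dimensions.

**Theorem II.3.** *Let $\mathbf x$ be a centered Gaussian element of a real separable Hilbert space. Suppose its nonzero covariance eigenvalues satisfy $aj^{-\alpha}\le\lambda_j\le Aj^{-\alpha}$ for all $j\ge1$, where $a>0$ and $\alpha>1$. For every $s\ge s_0(\alpha,A/a)$, the Karhunen–Loève basis minimizes the expected squared error of best $s$-term approximation among all orthonormal bases.*

*Proof.* Write $\mathbf x$ in its Karhunen–Loève coordinates. For large $s$, every truncation $\mathbf x_{\le n}$ with $n\ge2s$ satisfies the assumptions with $m=\lfloor s/2\rfloor$ and $K=3^\alpha A/a$.

The coefficients in any other orthonormal basis are $U\mathbf x$ for an isometry $U:\ell_2\to\ell_2$. For fixed $p$, the first $p$ columns of $U$ can be approximated arbitrarily well by orthonormal vectors in some $\mathbb R^n$. Complete these vectors to an orthogonal matrix $W_n$. Letting $p\to\infty$ gives a sequence with $\mathbb E\|U\mathbf x-W_n\mathbf x_{\le n}\|_2^2\to0$. Since $\sqrt F$ is a norm dominated by $\|\cdot\|_2$, Theorem II.1 yields

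$$
\mathbb EF(U\mathbf x)=\lim\mathbb EF(W_n\mathbf x_{\le n})\le\lim\mathbb EF(\mathbf x_{\le n})=\mathbb EF(\mathbf x). \qquad\blacksquare
$$

## III. Examples

We illustrate the scope of the results with three spectra.

Brownian motion on $[0,1]$ has eigenvalues $((j-\frac12)\pi)^{-2}$ and eigenfunctions $\sqrt2\sin((j-\frac12)\pi t)$. By Theorem II.3, there is an absolute $s_0$ such that this sine basis is optimal at every $s\ge s_0$. No orthonormal wavelet basis has a smaller expected error, even if it is chosen separately for each $s$.

Next, let $\Sigma=\Gamma+\sigma^2\mathrm{Id}$, where $\sigma>0$ and $\Gamma\succeq0$ has rank $p$. Put $m=\lceil C\log^{12}(\operatorname{tr}\Sigma/\sigma^2)\rceil$. The assumptions hold with $K=1$ whenever $p+m<s\le n-m$. The strength of the signal thus affects this range only polylogarithmically.

Finally, $\lambda_j=2^{-j}$ satisfies the assumptions at no sparsity level. Only a bounded number of coefficients compete near the threshold, and Theorem II.2 is vacuous because $\log\kappa$ is of order $n$.

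## IV. Conclusion

We proved the Mallat–Zeitouni conjecture at all but polylogarithmically many sparsity levels, measured in $n\kappa$, for every nonsingular real Gaussian vector. We also proved it at all large levels for Gaussian processes with power-law spectra. The constants and the exponent $12$ were not optimized. The remaining levels, which include small fixed $s\ge2$ and levels next to a large spectral gap, are not settled here. Treating them would require an argument that does not rely on concentration of the selection threshold.
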